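# Tight Energy Losses of KKT Points and Successive Geometric Programming in the Design of GenQSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cui and Lau choose the parameters of the federated learning algorithm GenQSGD by minimizing energy under a deadline and a bound on the convergence error. They relax integrality and seek a KKT point by successive geometric programming. We determine how much this can lose within their model. Let $N$ be the number of workers, and let $\Lambda\ge N$ be an explicit function of the quantizers, equal to $N$ when the workers' quantizers are identical. Every KKT point uses at most $\Lambda$ times the energy that is optimal for a $\Lambda$ times shorter deadline. Neither factor can be lowered, however much the other is raised. With identical quantizers and no deadline, the iteration started from equal numbers of local iterations has worst-case energy ratio $\Theta(\sqrt N)$. With a deadline, this ratio is unbounded. We also show that the relaxed problem can be solved globally in polynomial time, whereas integer feasibility is NP-complete even for one worker. A $1+\varepsilon$ slack in the error bound makes the integer problem tractable.

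## I. Introduction

The energy and time spent by federated learning (FL) at the network edge depend on the number of communication rounds, the mini-batch size, and the division of work among devices. A common way to choose these parameters is to minimize a cost subject to a convergence bound [1]–[4]. The resulting problems are usually non-convex.

In [1], Li, Cui and Lau apply this approach to GenQSGD, which allows quantized messages and a different number of local iterations at each worker. They replace the integer parameters by real ones, regarding the subsequent rounding as easy. They then seek a KKT point by solving a sequence of geometric programs (GPs). Their later work [2], [3] treats more general algorithms with the same goal. The iteration comes from complementary geometric programming and inner approximation [5], [6], and it often reaches the global optimum in power control experiments [7]. To our knowledge, no bound was known on how much energy a KKT point of the problem in [1] can waste. The complexity of that problem was also unknown.

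This paper answers both questions. First, we find the exact worst-case loss of a KKT point (Theorems 1 and 2). Next, for identical quantizers, we analyze the iteration from an equal division of work (Theorem 3). Without a deadline it comes within $O(\sqrt N)$ of the optimum after logarithmically many GPs, and it can stay a factor $\sqrt N$ away forever. Finally, we show that the computational hardness lies in the rounding (Theorems 4–6). That part uses three existing tools: real algebraic geometry in fixed dimension [8], the hardness of quadratic congruences [9] (applied to two-variable integer optimization in [10]), and knapsack rounding [11].

All results concern the cost and error model of [1]. We do not study the tightness of its convergence bound.

**Notation:** $\mathcal N=\{1,\dots,N\}$, and sums and maxima over $n$ range over $\mathcal N$ unless stated otherwise. $\|\cdot\|$ is the Euclidean norm, and $\succ,\succeq$ are componentwise.

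## II. System Model

A *design* consists of the number $K_0$ of global iterations, the mini-batch size $B$, and the numbers $\mathbf K=(K_n)_{n\in\mathcal N}$ of local iterations. Put $S=\sum_nK_n$. The energy cost, time cost and convergence error of [1] are

$$E=K_0\Big(B\sum_ne_nK_n+e_0\Big),\qquad T=K_0\Big(B\max_nh_nK_n+h_0\Big),$$

$$C=\frac{c_1}{K_0S}+\frac{c_3}{B}+c_2\max_nK_n^2+\frac{\sum_na_nK_n^2}{S}.$$

Here $e_n,h_n$ are the energy and time of one gradient at worker $n$, and $e_0,h_0$ are those of one round of communication and averaging. All coefficients are positive. We have divided $C$ by the error limit $C_{\max}$, so that

$$(c_1,c_2,c_3,a_n)=\frac1{C_{\max}}\Big(\frac{2N\Delta}{\gamma},\ 4\gamma^2G^2L^2,\ \frac{L\gamma\sigma^2}{N},\ 2L\gamma G^2\bar q_n\Big).$$

The step size is $\gamma\le1/L$. The constants $\Delta,L,\sigma^2,G^2$ bound the initial gap, smoothness, gradient variance and gradient second moment. The quantity $\bar q_n=q_{s_0}+q_{s_n}+q_{s_0}q_{s_n}$ combines the quantization variances of the server and worker $n$.

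**Problem 1 (Relaxed Design).** Minimize $E$ over $K_0,B>0$ and nonzero $\mathbf K\succeq\mathbf0$, subject to $T\le T_{\max}$ and $C\le1$.

**Problem 2 (Integer Design).** Solve Problem 1 with all variables restricted to positive integers.

Write $E^*(T_{\max})$ for the value of Problem 1, with value $\infty$ if it is infeasible. The choice $T_{\max}=\infty$ means that there is no deadline. We admit $K_n=0$ so that minima are attained. The KKT points considered in [1] are those with $\mathbf K\succ\mathbf0$. Define

$$\Lambda=\sum_n\frac{\max_ja_j}{a_n}=\sum_n\frac{\max_j\bar q_j}{\bar q_n}\ge N,\qquad \kappa=\frac{\max_ne_n}{\min_ne_n}.$$

**Remark 1 (Realizable Coefficients).** Fix the quantizers. Any positive coefficients with $a_n\propto\bar q_n$ come from some system, provided that $\gamma L\le1$, that is, $c_2/a_n\le2/\bar q_n$. Rescaling $K_0$, $B$ or $\mathbf K$ gives an equivalent instance of Problem 1, and scaling $\mathbf K$ up enforces this proviso. Such rescalings also make all positive coordinates in the examples of Sections III and IV as large as desired.

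Call $\mathbf p=\mathbf K/S$ the *split*, and let $Y=K_0BS$ be the total number of gradients. Define the convex functions

$$e(\mathbf p)=\sum_ne_np_n,\quad h(\mathbf p)=\max_nh_np_n,\quad m(\mathbf p)=\max_np_n,\quad a(\mathbf p)=\sum_na_np_n^2.$$

Then $E=Ye(\mathbf p)+e_0K_0$, $T=Yh(\mathbf p)+h_0K_0$, and $C=u+v+w+x$, where

$$u=\frac{c_1}{K_0S},\qquad v=\frac{c_3}{B},\qquad w=c_2m(\mathbf p)^2S^2,\qquad x=a(\mathbf p)S.\tag{1}$$

We use two elementary facts.

- *Repair.* For $\ell\ge1$, passing to $(\ell^2K_0,\ell B,\mathbf K/\ell)$ divides $C$ by at least $\ell$ and multiplies $E,T,Y$ by $\ell^2$.
- *Compactness.* The designs with $C\le1$ and a given upper bound on $E$ or $T$ form a compact set. Indeed, $K_0S\ge c_1$, $B\ge c_3$ and $S\le N/\sqrt{c_2}$, while $K_0$ and $Y$ are bounded above.

## III. Algorithm Description and Analysis of KKT Points

### A. Algorithm Description

For a positive split $\boldsymbol\beta$, put $\delta=\prod_n(p_n/\beta_n)^{\beta_n}$. By the arithmetic–geometric mean (AM–GM) inequality, $\delta\le1$, with equality at $\mathbf p=\boldsymbol\beta$. Let $\mathrm{GP}(\boldsymbol\beta)$ be Problem 1 restricted to $\mathbf K\succ\mathbf0$, with $u$ and $x$ redefined as

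$$u=\frac{c_1}{\delta K_0S},\qquad x=\frac{a(\mathbf p)S}{\delta}.\tag{2}$$

Algorithm 2 of [1], which we call *successive GP*, starts from a feasible design with $\mathbf K\succ\mathbf0$. Each iterate solves $\mathrm{GP}(\boldsymbol\beta)$, where $\boldsymbol\beta$ is the split of the preceding iterate.

Consider a cost $J=Yg(\mathbf p)+g_0K_0$ with $g,g_0>0$. Call a design *balanced for $J$* if

$$u+v+w+x=1,\qquad u=v+2w+x,\qquad Yg(\mathbf p)=\frac vuJ.\tag{3}$$

In that case $2u=1+w$ and $v,x\le\frac12\le u$. We write $b=2w+x=u-v$.

**Lemma 1 (Properties of Successive GP).**

(i) Each GP has a solution. Consecutive iterates are joined by a path of feasible designs whose energy is at most that of the earlier iterate.

(ii) Let $T_{\max}=\infty$. The solution of $\mathrm{GP}(\boldsymbol\beta)$ is unique. With $u,x$ as in (2), it is characterized by (3) for $J=E$ together with

$$(u+x)\beta_n=v\frac{e_np_n}{e(\mathbf p)}+2w\omega_n+2x\frac{a_np_n^2}{a(\mathbf p)},\qquad n\in\mathcal N,\tag{4}$$

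for some probability vector $\boldsymbol\omega$ supported on $\{n:p_n=m(\mathbf p)\}$.

*Proof.* The preceding iterate is feasible for the GP. Existence follows from compactness, since $\delta\ge c_1/(K_0S)$ keeps $\mathbf p$ away from the boundary. The objective and constraints are convex in the logarithms of the variables. The segment in those coordinates therefore gives the path in (i).

For (ii), repair gives Slater's condition. Let $\mu$ be the multiplier of the error constraint. Stationarity in $\ln K_0$ and $\ln B$ reads $E=\mu u$ and $Ye(\mathbf p)=\mu v$. In particular $\mu>0$, so the constraint is tight. Stationarity in $\ln K_n$ is (4), and summing (4) gives $u=v+2w+x$. The Lagrangian contains positive multiples of $K_0$, $1/B$ and every $K_0BK_n$. It is therefore strictly convex in the logarithms, which gives uniqueness. ∎

### B. Upper Bound

In [1] the two maxima are represented by auxiliary variables. Once these are eliminated, the KKT conditions at a feasible design take the following form. There are $\lambda,\mu\ge0$, satisfying complementary slackness, such that $E+\lambda T+\mu C$ has nonnegative directional derivative in every direction that preserves $\mathbf K\succeq\mathbf0$.

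The next lemma drives both the guarantee and the examples.

**Lemma 2 (Comparison with a Balanced Design).** Let $(K_0,B,S,\mathbf p)$ be balanced for $J$, with terms (1), and put $\nu=v/u$. For any design $(K_0',B',S',\mathbf p')$ with $C'\le1$, define

$$\theta=\frac{g(\mathbf p')}{g(\mathbf p)},\qquad \zeta=\frac1b\Big(2w\frac{m(\mathbf p')}{m(\mathbf p)}+x\frac{a(\mathbf p')}{a(\mathbf p)}\Big).$$

Then

$$\sqrt{J'/J}\ \ge\ \nu\sqrt\theta+(1-\nu)\sqrt\zeta.\tag{5}$$

*Proof.* Let $r=K_0'/K_0$, $s=S'/S$ and $y=B'/B$. Apply $t^2\ge2t-1$ to $t=s\,m(\mathbf p')/m(\mathbf p)$ in the inequality $C'\le1$. This gives

$$\frac{u}{rs}+\frac vy+b\zeta s\le1+w=2u.\tag{6}$$

Since $2-1/(rs)\le rs$, we get $v/y+b\zeta s\le urs$. By Cauchy–Schwarz,

$$\frac{J'}{J}=\frac{rs}{u}\Big(v\theta y+\frac bs\Big)\ge\frac1{u^2}\Big(\frac vy+b\zeta s\Big)\Big(v\theta y+\frac bs\Big)\ge\frac{(v\sqrt\theta+b\sqrt\zeta)^2}{u^2}.\qquad∎$$

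**Theorem 1 (Guarantee for KKT Points).** Every KKT point of Problem 1 satisfies

$$E\le\Lambda\,E^*(T_{\max}/\Lambda).\tag{7}$$

If its time constraint is inactive, then $E\le\min\{\Lambda,\kappa\}\,E^*(\infty)$.

*Proof.* Take $J=E+\lambda T$, so that $g=e+\lambda h$ is convex. Stationarity in $\ln K_0$, $\ln B$ and $\ln S$ gives

$$J=\mu u,\qquad Yg(\mathbf p)=\mu v,\qquad Yg(\mathbf p)=\mu(u-2w-x).$$

Thus $\mu>0$ and the point is balanced.

Take any design with $C'\le1$. Move $\mathbf p$ toward $\mathbf p'$ while keeping $K_0,B,S$ fixed. By convexity of $g,m,a$, the directional derivative of the Lagrangian is at most $\mu[v(\theta-1)+b(\zeta-1)]$. Hence

$$\nu\theta+(1-\nu)\zeta\ge1.\tag{8}$$

On the simplex, $m$ takes values in $[1/N,1]$ and $a$ takes values in $[(\sum_na_n^{-1})^{-1},\max_na_n]$. So $\zeta\in[1/\Lambda,\Lambda]$.

If $\theta\ge1/\Lambda$, the right side of (5) is at least $\Lambda^{-1/2}$. Otherwise $\theta,\zeta\le\Lambda$, so $\sqrt\theta\ge\theta/\sqrt\Lambda$ and $\sqrt\zeta\ge\zeta/\sqrt\Lambda$, and (8) gives the same bound. In both cases

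$$E+\lambda T\le\Lambda(E'+\lambda T').$$

Either $\lambda=0$ or $T=T_{\max}$, so (7) follows. If $\lambda=0$, then $T'$ is unrestricted and $\theta\in[1/\kappa,\kappa]$. Exchanging the roles of $\theta$ and $\zeta$ then gives the factor $\kappa$. ∎

### C. Matching Lower Bounds

**Theorem 2 (Both Factors Are Optimal).** Fix $N\ge2$, any quantizers, $\Lambda'\in[1,\Lambda)$ and $\rho>0$.

(a) Some instance without a deadline has a KKT point that is a local minimum and satisfies $E>\Lambda'E^*(\infty)$. From a nonempty open set of initial designs, every iterate of successive GP satisfies this inequality.

(b) Some instance with $e_1=\dots=e_N$ has a KKT point with $\mathbf K\succ\mathbf0$ that is a local minimum and satisfies $E>\rho\,E^*(T_{\max}/\Lambda')$. So does every iterate of successive GP started there.

*Proof.* Number the workers so that $\bar q_1$ is largest, and let $\nu\le1/10$ be small. Put

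$$u=\frac{1+\nu}2,\qquad v=\nu u,\qquad w=\nu,\qquad x=u-v-2w>0.$$

Set $(c_1,c_2,c_3)=(u,w,v)$ and $a_n=x\bar q_n/\bar q_1$. Let $J=E$ in part (a) and $J=T$ in part (b). Give $J$ the per-round coefficient $1-\nu$ and the per-gradient coefficients $(\nu,9N,\dots,9N)$. In both cases $9(1-p_1)\le g(\mathbf p)\le9N$.

*A barrier.* The *reference design* $K_0=B=S=1$, $\mathbf p=(1,0,\dots,0)$ is balanced and has $J=1$. Relative to it, any split has $\theta\ge9(1-p_1)/\nu$ and $\zeta\ge p_1^2$. By Lemma 2, every design with $C\le1$ obeys

$$\sqrt J\ge3\sqrt{\nu(1-p_1)}+(1-\nu)p_1.$$

On the region $\mathcal R=\{C\le1,\ p_1\ge1-\nu\}$ we therefore have

$$J\ge(1-\nu)^4,\qquad\text{and}\qquad J>1+\nu\ \text{ if }p_1=1-\nu.\tag{9}$$

*A better design.* Take $p_n\propto1/a_n$, so that $a(\mathbf p)=a_1/\Lambda$. Take also $K_0=1/\Lambda$, $S=\Lambda$ and $B=\sqrt\nu$. Then $C\le1+\sqrt\nu+\nu\Lambda^2$ and $J\le9N\sqrt\nu+1/\Lambda$. Repair produces a *competitor* with $C'\le1$ and, as $\nu\to0$,

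$$J'\le1/\Lambda+o(1),\qquad Y'=O(\sqrt\nu),\qquad K_0'=O(1).\tag{10}$$

*Part (a).* Minimize $E$ over $\mathcal R$. The minimum is at most $1$, so (9) forces $p_1>1-\nu$. The minimizer is thus a local minimum of Problem 1. It is a KKT point, since $\partial C/\partial K_0<0$ supplies the constraint qualification. By (9) and (10), every design in $\mathcal R$ has $E>\Lambda'E^*(\infty)$ when $\nu$ is small.

The positive designs with $C<1$, $E<1+\nu$ and $p_1>1-\nu$ form an open set. It is nonempty, as a perturbation of the reference design shows. By Lemma 1(i) and (9), successive GP started in this set never leaves $\mathcal R$.

*Part (b).* Put $e_0=\nu$ and $e_n=1$ for $n\in\mathcal N$. Minimize $T+\nu E/2$ over $\mathcal R$. The reference design shows that the minimum is at most $1+\nu$, so again $p_1>1-\nu$. Define $T_{\max}$ to be the time of the minimizer. The minimizer is then a local minimum of Problem 1 and a KKT point with $\lambda=2/\nu$. Moreover, $(1-\nu)^4\le T_{\max}\le1+\nu$.

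Suppose it had $p_n=0$ for some $n$. Moving a little mass from worker 1 to worker $n$ would lower $C$ without raising $E$ or $T$, and we could then lower $K_0$. Hence $\mathbf K\succ\mathbf0$.

Every feasible design in $\mathcal R$ has $K_0\le(1+\nu)/(1-\nu)$ and $\zeta\ge(1-\nu)^2$. Apply (6) relative to the reference design, followed by AM–GM:

$$\frac vB\le2u-2\sqrt{\frac{ub\zeta}{K_0}}\le2u\Big(1-\frac{(1-\nu)^2}{\sqrt{1+\nu}}\Big)\le6\nu u=6v.$$

So $B\ge1/6$ and $E\ge Y\ge c_1B\ge1/12$. Successive GP cannot leave $\mathcal R$, by Lemma 1(i) and (9). For small $\nu$, the competitor meets the deadline $T_{\max}/\Lambda'$ with energy $O(\sqrt\nu)$. ∎

**Remark 2 (Interpretation of Theorem 2).** When one worker computes very cheaply, the best mini-batch for that worker is very large. At that batch size, giving a little work to anyone else is expensive. Spreading the work would divide the number of rounds by $\Lambda$, but this pays only together with a large cut in $B$.

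## IV. Successive GP from the Equal Split

The initial design is left arbitrary in [1]. We now study the natural choice $K_1=\dots=K_N$. Let $E^{(t)}$ be the energy of the $t$-th iterate.

**Theorem 3 (Loss from the Equal Split).** Let $N\ge2$ and $a_1=\dots=a_N$, and start successive GP from a feasible design with the equal split.

(i) If $T_{\max}=\infty$, then $E^{(t)}\le256\sqrt N\,E^*(\infty)$ for all $t\ge\log_2(N\sqrt\kappa)+2$.

(ii) Some instance with $T_{\max}=\infty$ has $E^{(t)}>\sqrt N\,E^*(\infty)$ for all $t$.

(iii) For every $\rho$, some instance with a finite deadline admits such a start and has $E^{(t)}>\rho\,E^*(T_{\max})$ for all $t$.

*Proof of (i).* Choose the units of energy and of $B$ so that $E^*(\infty)=1$ and $c_1c_3=1$. Put $A_1=e_0c_1\sqrt{c_2}$ and $A_2=e_0c_1a_1$, and abbreviate $m=m(\mathbf p)$. The terms (1) satisfy

$$Ye(\mathbf p)=\frac{e(\mathbf p)}{uv},\qquad e_0K_0=\frac{A_1m}{u\sqrt w}=\frac{A_2\|\mathbf p\|^2}{ux}.\tag{11}$$

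Let $\mathcal G=\{n\in\mathcal N:e_n\le1\}$ be the set of cheap workers, and let $k=|\mathcal G|$. An optimal design has $uv,ux\le1/4$ and $u\sqrt w\le1/2$. By (11) its split has $e(\mathbf p)\le1/4$, so it puts mass at least $1/2$ on $\mathcal G$. This split therefore has $m\ge1/(2k)$ and $\|\mathbf p\|^2\ge1/(4k)$. Using (11) again, we obtain $A_1,A_2\le k$.

Let $V(\mathbf p)$ be the least energy of a feasible design with split $\mathbf p$. Choosing $u=v=\max\{w,x\}=1/4$ and using $\|\mathbf p\|^2\le m$ gives

$$V(\mathbf p)\le16\big(e(\mathbf p)+km\big).\tag{12}$$

Now consider iteration $t$, which takes the split $\boldsymbol\beta$ to $\mathbf p$. From here on $u,x$ are as in (2), and $V=V(\mathbf p)$. Replacing $K_0$ by $\delta K_0$ leaves the iterate feasible for Problem 1. Also, the next GP is exact on designs with split $\mathbf p$. Hence

$$E^{(t+1)}\le V\le\delta E^{(t)}.\tag{13}$$

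By (2) and (3),

$$\delta E^{(t)}=\frac{e(\mathbf p)}{v^2}=\frac{A_1m}{b\sqrt w}=\frac{A_2\|\mathbf p\|^2}{\delta bx}.$$

Since $b=2w+x$, it follows that

$$V\le\min\Big\{\frac{e(\mathbf p)}{v^2},\ \frac{km}{2w^{3/2}},\ \frac{k\|\mathbf p\|^2}{\delta x^2}\Big\}.\tag{14}$$

Call the iteration *bad* if $V>256\sqrt N$. Suppose that it is bad and that $\beta_n\ge1/(4N)$ on $\mathcal G$. We draw three conclusions, using $u+x\ge1/2$ and $2x\le1$.

*Step 1: $v\le e(\mathbf p)/16$.* Otherwise $e(\mathbf p)<16v\le8$, and (12) gives $k\ge km>8\sqrt N$. The first bound in (14) then gives $v<16/V<k/(128N)$. At least $k/2$ workers in $\mathcal G$ have $p_n\le2/k<m$, and hence $\omega_n=0$. Summing (4) over these workers yields

$$\frac{k}{16N}\le v+\frac{2}{km^2}<\frac{k}{128N}+\frac{k}{32N},$$

a contradiction.

*Step 2: $p_n\ge1/(4N)$ on $\mathcal G$.* If $\omega_n>0$, then $p_n=m\ge1/N$. Otherwise (4) and Step 1 give $1/(8N)\le p_n/16+Np_n^2$, which fails for $p_n<1/(4N)$.

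*Step 3: growth of the cheap workers.* From (14) and $km\ge1/N$,

$$\frac w{km}\le\Big(\frac N{4V^2}\Big)^{1/3}\le\frac1{64},\qquad \frac{x}{\sqrt k\|\mathbf p\|}\le\frac1{\sqrt{\delta V}}\le\frac1{16\sqrt\delta}.$$

Divide (4) by $p_n$ and average over $\mathcal G$. By Step 1,

$$\frac1k\sum_{n\in\mathcal G}\frac{\beta_n}{p_n}\le\frac18+\frac{4w}{km}+\frac{4x}{\sqrt k\|\mathbf p\|}\le\frac1{2\sqrt\delta}.$$

By AM–GM, the iteration multiplies the geometric mean of the split on $\mathcal G$ by at least $2\sqrt\delta$.

Suppose that the first $t$ iterations are bad, with ratios $\delta_1,\dots,\delta_t$. By induction using Step 2, Step 3 applies to all of them. The geometric mean starts at $1/N$ and never exceeds $1$, so $2^t(\prod_j\delta_j)^{1/2}\le N$.

The equal split minimizes both $m$ and $a$. Substituting it into an optimal design shows that $E^{(1)}\le\kappa$. Then (13) gives $1\le E^{(t+1)}\le\kappa\prod_j\delta_j$, and so $2^t\le N\sqrt\kappa$. Some iteration of index at most $\log_2(N\sqrt\kappa)+1$ is therefore not bad, and (13) finishes the proof.

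*Proof of (ii).* Fix $w\in\big(\frac1{4N-1},\frac1{3N}\big)$ and a small $\eta>0$. Put $u=(1+w)/2$, $x=\eta$ and $v=u-2w-\eta$. Set

$$(c_1,c_2,c_3,a_n)=(u,\,wN^2,\,v,\,\eta N),$$

$$e_0=2w+\eta,\qquad e_1=\eta,\qquad e_n=\frac{Nv-\eta}{N-1}\quad(n\ge2).$$

The design with the equal split and $K_0=B=S=1$ is balanced and has $E=u$. It satisfies (4) with $\boldsymbol\beta=\mathbf p$ and $\omega_n=(v+2w-e_n)/(2wN)$. These numbers sum to $1$. They are nonnegative because $w>1/(4N-1)$ implies $v\le2w(N-1)$. By Lemma 1(ii), every iterate equals this design.

Now give all work to worker 1, with $S=(3c_2)^{-1/2}$, $K_0=3c_1/(2S)$ and $B=\eta^{-1/2}$. As $\eta\to0$, we have $C\to1$ and

$$E\to uN(3w)^{3/2}<u/\sqrt N.$$

Repair completes the proof.

*Proof of (iii).* Take the error and time coefficients of Theorem 2(b), with identical quantizers and $T_{\max}=1+\nu$. The competitor has the equal split and is feasible for small $\nu$. By (9), no feasible design has $p_1=1-\nu$. Every iterate from the equal split therefore has $p_1<1-\nu$.

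Put $e_0=e_1=\eta$ and $e_n=1$ for $n\ge2$. Every iterate has energy at least $\nu Y\ge\nu c_1c_3$. The reference design is feasible with energy $2\eta$. Let $\eta\to0$. ∎

**Remark 3 (Ten Workers).** The experiments in [1] use ten workers with identical quantizers. For systems of this size without a deadline, the worst-case loss of a KKT point is exactly $10$. Letting $w\downarrow1/39$ above shows that the worst-case loss from the equal split is at least $13^{3/2}/10>4.68$. These are statements about worst-case coefficients, and they do not evaluate the particular instance in [1]. We have not optimized the constant $256$.

## V. Global Optimization of Algorithm Parameters

In this section all coefficients are rational and written in binary.

### A. The Relaxed Problem

We use the following result [8, Ch. 13]. For rational polynomials of bounded degree in a fixed number of variables, one can list all realizable sign patterns in polynomial time, with an algebraic sample point for each.

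**Theorem 4 (Global Solution of Problem 1).** In time polynomial in the input length and $\log(1/\varepsilon)$, one can decide whether Problem 1 is feasible and, if so, compute a feasible design with algebraic coordinates and $E\le(1+\varepsilon)E^*(T_{\max})$.

*Proof.* Take a feasible design, and put $M=\max_nK_n$ and $H=\max_nh_nK_n$. Replace $\mathbf K$ by the minimizer of $\sum_na_n\tilde K_n^2$ subject to

$$\sum_n\tilde K_n=S,\qquad \sum_ne_n\tilde K_n\le\sum_ne_nK_n,\qquad 0\le\tilde K_n\le\min\{M,H/h_n\}.$$

None of $E,T,C$ increases. The optimality conditions of this convex program provide real numbers $\xi,\eta$ such that

$$\tilde K_n=\min\big\{M,\ H/h_n,\ \max\{0,(\xi-\eta e_n)/a_n\}\big\}.$$

It therefore suffices to search over the six variables $K_0,B,M,H,\xi,\eta$.

The active expression for every worker is determined by the signs of $O(N)$ linear forms in $(M,H,\xi,\eta)$. List their realizable sign patterns. On each pattern, $\tilde{\mathbf K}$ is linear in these four variables. Use $M,H$ in place of the two maxima, require $K_0,B,M,H,S>0$, and clear denominators. The constraints, together with any proposed bound on $E$, become polynomial inequalities of bounded degree in six variables. Their solvability is decidable in polynomial time.

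Finally, bisect on the energy bound. The optimum is at least $c_1c_3\min_ne_n$. With a deadline, every feasible design has $E\le T_{\max}\sum_{n=0}^Ne_n/h_n$. Without one, repairing the all-ones design gives an upper bound of polynomial bit length. ∎

### B. The Integer Problem

**Theorem 5 (Hardness of Rounding).** For every fixed $N\ge1$, deciding whether Problem 2 with a finite deadline is feasible is NP-complete. This holds for identical workers, even when Problem 1 has a feasible design with all coordinates at least $1$.

*Proof.* The deadline bounds all variables, so the problem is in NP. The following question is NP-complete [9]: given positive integers $r,q,U$, is there an integer $z$ with $0<z<U$ and $z^2\equiv r\pmod q$? We may assume $U\ge2$. We shall make the two constraints enclose a thin region around an arc that is almost a parabola.

Put

$$D=U^3+rU,\qquad \tau=12D,\qquad M=100qN\tau U^2,\qquad A=M^3-rM,$$

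and $P(z)=M^2+Mz+z^2-r$. For integers $0<z<U$,

$$P(z)\equiv z^2-r\pmod q,\qquad |(M-z)P(z)-A|=|rz-z^3|\le D.\tag{15}$$

Let $K_+=M-\tau-\frac12$ and $K_-=M-\tau-U+\frac12$. Define

$$Q(K)=(K-K_-)(K_+-K),\qquad \alpha=\frac{\tau}{K_-K_+},\qquad R=1+\alpha(K_-+K_+).$$

Then $\tau/M^2\le\alpha\le4\tau/M^2$, $R\le2$, and

$$K(R-\alpha K)=K+\tau+\alpha Q(K).\tag{16}$$

The instance has arbitrary energy coefficients and

$$h_0=\tau,\quad h_n=1,\quad T_{\max}=\frac{A+D}q,\quad c_1=\frac{NT_{\max}}R,\quad a_n=\frac\alpha R,\quad c_2=c_3=M^{-6}.$$

Suppose that $z$ solves the congruence. Take $B=1$, $K_0=P(z)/q$ and $K_n=K:=M-\tau-z$. The deadline holds by (15). Since $P(z)\ge M^2$ and $Q(K)\ge1/4$, equations (15) and (16) give

$$qK_0K(R-\alpha K)\ge A-D+\tau/4=qT_{\max}+D.$$

As $qK_0K\le A+D\le2M^3$, we obtain

$$C=\frac1R\Big(\frac{T_{\max}}{K_0K}+\alpha K\Big)+c_2K^2+c_3\le1-\frac1{4M^3}+\frac2{M^4}\le1.$$

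The same calculation with $z=1$ and real $K_0$ shows that Problem 1 is always feasible with all coordinates at least $1$.

Conversely, take a feasible integer design and put $\bar K=S/N$. Use $B\ge1$, $\sum_nK_n^2/S\ge\bar K$ and (16). The two constraints imply

$$K_0\Big(\max_nK_n+\tau\Big)\le T_{\max}\le K_0\big(\bar K+\tau+\alpha Q(\bar K)\big).\tag{17}$$

Hence $0\le\max_nK_n-\bar K\le\alpha Q(\bar K)\le\alpha U^2<1/N$. It follows that all $K_n$ equal one integer in $[K_-,K_+]$. Write it as $M-\tau-z$ with $0<z<U$.

The first inequality in (17) gives $qK_0\le4M^2$. Then (17) and (15) give

$$|qK_0-P(z)|\,(M-z)\le2D+qK_0\alpha U^2\le2D+16\tau U^2<M-z.$$

Thus $qK_0=P(z)$, and $z^2\equiv r\pmod q$. ∎

The reduction uses exponentially large numbers and very tight constraints. The next result shows that a small slack in the error bound alone removes the hardness.

**Theorem 6 (Approximate Solution of Problem 2).** Suppose that Problem 2 is feasible and has a finite deadline, and let $\varepsilon\in(0,1]$ be rational. In time polynomial in the input length and $1/\varepsilon$, one can find an integer design with $T\le T_{\max}$ and $C\le1+\varepsilon$ whose energy is at most the optimal value of Problem 2.

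*Proof.* Put $\eta=\varepsilon/8$. Let $\mathcal L$ consist of the integers $\lceil(1+\eta)^j\rceil$, $j\ge0$, that do not exceed $T_{\max}/\min_{0\le n\le N}h_n$. This set has polynomial size. Round every coordinate of an optimal design down to $\mathcal L$. Each coordinate shrinks by a factor of at most $1+\eta$. So $E$ and $T$ do not increase, and $C\le(1+\eta)^2$.

Enumerate the polynomially many possible values of $K_0$, $B$, $M=\max_nK_n$ and $Z=\max_na_nK_n^2$ for this rounded design. For each choice, allow worker $n$ the values $K_n\in\mathcal L$ with

$$K_n\le M,\qquad a_nK_n^2\le Z,\qquad K_0(Bh_nK_n+h_0)\le T_{\max}.$$

Assign to $\mathbf K$ the signature

$$\Big(\sum_n\Big\lfloor\frac{NK_n}{\eta M}\Big\rfloor,\ \ \sum_n\Big\lfloor\frac{Na_nK_n^2}{\eta Z}\Big\rfloor\Big).$$

There are at most $(N^2/\eta+1)^2$ signatures. Dynamic programming over the workers finds, for each attainable signature, an allowed vector minimizing $\sum_ne_nK_n$.

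Consider the candidate that shares its enumerated values and signature with the rounded optimum. It meets the deadline and uses no more energy. Relative to the rounded optimum, its $S$ is at least $1-\eta$ times as large, and its $\sum_na_nK_n^2$ is at most $1+\eta$ times as large. Hence $C\le(1+\eta)^3/(1-\eta)\le1+\varepsilon$. Output the cheapest candidate with $C\le1+\varepsilon$. ∎

## VI. Conclusion

Within the model of [1], every KKT design satisfies $E\le\Lambda E^*(T_{\max}/\Lambda)$, and both factors are exact. With identical quantizers and no deadline, starting successive GP from the equal split reduces the worst-case loss from $N$ to $\Theta(\sqrt N)$. These losses can be avoided in polynomial time, provided that the integer problem is given a small slack in its error bound. Unless P = NP, that slack cannot simply be dropped. The loss from the equal split with unequal quantizers and no deadline remains open.
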